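# A short proof of posterior consistency in nonparametric regression with non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Choi (*Annals of the Institute of Statistical Mathematics*, 61, 835–859, 2009) established almost sure posterior consistency for the regression function, in $L^1$, and for the noise scale when the errors are symmetric and non-Gaussian. We give a short, self-contained proof under the same assumptions. It rests on a single test built from two averages of residuals. The mean absolute difference of neighboring residuals determines the scale, and the mean absolute residual then determines the regression function. No covering, entropy bound or general consistency theorem is used. The same test handles random covariates and asymmetric errors with median zero.

**Keywords** Posterior consistency · Uniformly consistent tests · Successive differences · Unknown scale · Median regression

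## 1 Introduction

This paper gives an elementary proof of the main theorem of Choi (2009), which concerns Bayesian nonparametric regression with an unknown scale and a symmetric error density such as the Laplace density. The theorem states that, for a fixed design, the posterior concentrates almost surely on $L^1$ neighborhoods of the true regression function and on neighborhoods of the true scale. The regression functions need not be uniformly bounded, and no tail condition is placed on the prior for the scale.

The original proof verifies the hypotheses of an extension of the theorem of Schwartz (1965) due to Choi and Schervish (2007). It bounds the means and variances of log likelihood ratios, covers a sieve by small balls in the supremum norm, and builds three families of tests according to the position of the alternative. It then relies on further results of Choi and Schervish (2007) to compare integrals with sums over the design and to combine the tests.

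Other approaches need further assumptions or give a different conclusion. Chatterjee and Bhattacharya (2018) treat the same model through the theory of Shalizi (2009), with additional hypotheses that include a tail condition on the prior for the scale. For Gaussian errors, Jeong (2025) obtains contraction rates from local tests and an entropy bound. The general methods of Ghosal and van der Vaart (2007) and Walker (2004), reviewed by Choi and Ramamoorthi (2008), also use coverings, and they lead naturally to Hellinger neighborhoods. These do not suffice here. A smooth bump of height $n^{1/4}$ and width $n^{-1/4}$ is allowed by Choi's sieve and has a fixed $L^1$ norm, yet it affects a vanishing fraction of equally spaced observations.

We avoid coverings by looking at the scale first. Differencing neighboring residuals nearly cancels every function in the sieve, so it reveals the scale. Once the scale is right, Jensen's inequality shows that a wrong regression function makes the mean absolute residual too large. Neither statistic refers to a particular alternative, so there are no local tests to combine.

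The ingredients are classical. Estimating a scale from successive differences goes back at least to von Neumann (1941); see Rice (1984) for nonparametric regression and Ghement et al. (2008) for robust versions. Dette (1999) tests lack of fit by comparing a residual variance with a nonparametric variance estimate, and our test is an absolute-value relative of that comparison. Choi (2009) and Jeong (2025) both use the mean absolute residual to detect a wrong scale. The passage from tests to posteriors is Schwartz's argument. Our contribution is the observation that the two averages together have exponentially small errors uniformly over the sieve and over all scales.

Section 2 fixes the model, Sect. 3 states the theorems, and Sect. 4 proves them. Section 5 records three extensions, and Sect. 6 concludes.

## 2 Problem description

### 2.1 Posterior consistency

Write $\Pi$ for the prior and $\Pi_n$ for the posterior after $n$ observations. Let $P_\theta$ be the law of the data under $\theta$, and let $P_0$ and $\mathrm E_0$ refer to the true value $\theta_0$. Almost sure consistency means that $\Pi_n(A^C)\to0$ a.s. $[P_0]$ for every neighborhood $A$ of $\theta_0$.

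Call a sequence *exponentially small* if it is $O(e^{-\gamma n})$ for some $\gamma>0$. We shall show that $\mathrm E_0\Pi_n(A^C)$ is exponentially small. Then $\sum_n\Pi_n(A^C)$ has finite expectation, so its terms tend to zero almost surely. This holds however the samples of different sizes are coupled, so the design may change with $n$.

### 2.2 Regression with non-Gaussian errors

The observations are

$$Y_i=\eta(x_i)+\sigma\xi_i,\qquad x_i\in[0,1],\quad i=1,\dots,n. \tag{1}$$

The parameter $\theta=(\eta,\sigma)$ and its true value $\theta_0=(\eta_0,\sigma_0)$ belong to $C^1[0,1]\times(0,\infty)$. The errors $\xi_i$ are independent, with a known density $\phi>0$ that is symmetric about zero. For some $c,t_0>0$,

$$|\log\phi(z)-\log\phi(z')|\le c|z-z'|\qquad\text{for all }z,z'\in\mathbb R, \tag{2}$$

$$\mathrm E\,e^{t_0|\xi_1|}<\infty. \tag{3}$$

Condition (3) says that the moment generating function is finite near zero. The finite variance and the expansion at zero that Choi (2009) also lists follow from this and symmetry.

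## 3 Main results

We keep the labels that Choi (2009) gives to the assumptions. The prior need not make $\eta$ and $\sigma$ independent.

**Assumption P.1** For every $\rho>0$, the set $B_\rho=\{\theta:\|\eta-\eta_0\|_\infty<\rho,\ |\sigma/\sigma_0-1|<\rho\}$ has positive prior probability.

**Assumption P.2** With $E_n=\{\eta:\|\eta\|_\infty<n^{3/4},\ \|\eta'\|_\infty<n^{3/4}\}$, the sequence $\Pi(\eta\notin E_n)$ is exponentially small.

**Assumption D.1** There is $K_1>0$ such that, for each $n$, the design points $x_1\le\dots\le x_n$ cut $[0,1]$ into intervals of length less than $1/(K_1n)$.

The first result is the main theorem of Choi (2009, Theorem 1), with an exponential bound added.

**Theorem 1** *Assume* P.1, P.2 *and* D.1. *For $\epsilon>0$ let*

$$A_\epsilon=\left\{\theta:\int_0^1|\eta-\eta_0|\,\mathrm dx<\epsilon,\ \left|\frac{\sigma}{\sigma_0}-1\right|<\epsilon\right\}.$$

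*Then $\mathrm E_0\Pi_n(A_\epsilon^C)$ is exponentially small. In particular, $\Pi_n(A_\epsilon^C)\to0$ a.s. $[P_0]$.*

Next let the covariates $X_i$ be drawn independently from a distribution $Q$ on $[0,1]$, independently of the errors. Let $f_\theta$ be the density of $(X_1,Y_1)$ with respect to the product of $Q$ and Lebesgue measure, and put $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

**Assumption P.3** For some $M>\|\eta_0\|_\infty$, we have $\Pi(\|\eta\|_\infty<M)=1$.

Choi obtains such priors by conditioning on $\{\|\eta\|_\infty<M\}$, which preserves P.1 and P.2. The next result therefore contains Theorem 3 of Choi (2009), where P.3 is assumed in both parts.

**Theorem 2** *Let the covariates be sampled from $Q$, assume* P.1 *and* P.2, *and let $\epsilon>0$.*

1. $\Pi_n\{d_H(f_\theta,f_{\theta_0})<\epsilon\}\to1$ *a.s.* $[P_0]$.
2. *If* P.3 *also holds, then* $\Pi_n\{\int|\eta-\eta_0|\,\mathrm dQ<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\}\to1$ *a.s.* $[P_0]$.

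## 4 The proofs of main results

Standardize by the true parameter:

$$Z_i=\frac{Y_i-\eta_0(x_i)}{\sigma_0},\qquad h=\frac{\eta-\eta_0}{\sigma_0},\qquad u_i=h(x_i),\qquad s=\frac{\sigma}{\sigma_0}.$$

In vector form, $Z=u+s\xi$ under $P_\theta$, and $Z=\xi$ under $P_0$. With $m=\lfloor n/2\rfloor$, define two seminorms on $\mathbb R^n$,

$$L(v)=\frac1n\sum_{i=1}^n|v_i|,\qquad D(v)=\frac1m\sum_{j=1}^m|v_{2j}-v_{2j-1}|.$$

Whenever $D$ appears we take $n\ge2$, so that $m\ge n/3$. The means of $L(\xi)$ and $D(\xi)$ are the positive constants $a=\mathrm E|\xi_1|$ and $b=\mathrm E|\xi_2-\xi_1|$.

### 4.1 Proof of Theorem 1

#### 4.1.1 Prior positivity

The first lemma is Schwartz's argument. Here the lower bound on the denominator of the posterior is deterministic.

**Lemma 1** *Assume* P.1. *For every $\kappa>0$ there is $C_\kappa<\infty$ such that, for every $n$, every design, every measurable set $A$ of parameters and every Borel set $G\subset\{z:L(z)\le a+1\}$,*

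$$\mathrm E_0\Pi_n(A)\le P_0(Z\notin G)+C_\kappa e^{\kappa n}\int_AP_\theta(Z\in G)\,\mathrm d\Pi(\theta). \tag{4}$$

*Proof* The density of $Z$ is $p_\theta(z)=\prod_is^{-1}\phi((z_i-u_i)/s)$. Write $p_0=p_{\theta_0}$. By (2),

$$\frac1n\log\frac{p_0(z)}{p_\theta(z)}\le\log s+\frac cs\bigl\{|s-1|L(z)+L(u)\bigr\}. \tag{5}$$

On $B_\rho$ we have $|s-1|<\rho$ and $L(u)<\rho/\sigma_0$. Fix $\rho$ so small that the right side of (5) is at most $\kappa$ whenever $\theta\in B_\rho$ and $L(z)\le a+1$. For $z\in G$ this gives $\int p_\theta(z)\,\mathrm d\Pi\ge\Pi(B_\rho)e^{-\kappa n}p_0(z)$, so Bayes' formula yields

$$p_0(z)\,\Pi_n(A)\le\frac{e^{\kappa n}}{\Pi(B_\rho)}\int_Ap_\theta(z)\,\mathrm d\Pi(\theta).$$

Integrate over $z\in G$, and use $\Pi_n(A)\le1$ off $G$. □

#### 4.1.2 A single uniformly consistent test

We need the usual bound of Chernoff (1952), uniformly over shifts of the errors.

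**Lemma 2** *For every $\delta>0$ there is $\gamma>0$ such that, for all $n\ge2$ and $u\in\mathbb R^n$, each of the events*

$$|L(u+\xi)-\mathrm EL(u+\xi)|>\delta,\qquad|D(\xi)-b|>\delta$$

*has probability at most $2e^{-\gamma n}$.*

*Proof* Each deviation is an average of $k\ge n/3$ independent centered variables $W$. By the triangle inequality, each $|W|$ is bounded by a copy of $R=|\xi_1|+|\xi_2|+2a$, whatever $u$ is. By (3), $C=\mathrm E(R^2e^{t_0R/2})$ is finite. Since $e^x\le1+x+x^2e^{|x|}$, we have $\mathrm Ee^{\pm tW}\le e^{Ct^2}$ for $0<t\le t_0/2$. Markov's inequality bounds each probability by $2e^{-kt(\delta-Ct)}$. Take $t=\min\{t_0/2,\delta/(2C)\}$ and $\gamma=t\delta/6$. □

Our test accepts $\theta_0$ when $Z$ lies in

$$G_\delta=\{z\in\mathbb R^n:\ |L(z)-a|\le\delta,\ |D(z)-b|\le\delta\}.$$

**Lemma 3** *For every $r>0$ there are $\delta\in(0,1)$ and $\gamma>0$ such that, for all $n\ge2$,*

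$$\Pr(\xi\notin G_\delta)\le4e^{-\gamma n}\qquad\text{and}\qquad\Pr(u+s\xi\in G_\delta)\le6e^{-\gamma n},$$

*the latter for all $u\in\mathbb R^n$ and $s>0$ that satisfy*

$$D(u)\le\delta,\qquad\max\{L(u),|s-1|\}\ge r. \tag{6}$$

*Proof* The function $g(t)=\mathrm E|t+\xi_1|$ is even and convex, with $g(0)=a$. It is strictly increasing on $[0,\infty)$, because $g'(t)=\Pr(|\xi_1|<t)>0$ for $t>0$. Hence we can choose $0<\delta<\min(1,b)$ so small that

$$\tau:=\frac{3\delta}{b-\delta}<r\qquad\text{and}\qquad(1+\tau)(a+\delta)+\delta<g(r).$$

Take $\gamma$ from Lemma 2.

(1) Type I error: Apply Lemma 2 with $u=0$.

(2) Type II error: By Lemma 2, with probability at least $1-6e^{-\gamma n}$ we have both $\xi\in G_\delta$ and $\mathrm EL(u+\xi)\le L(u+\xi)+\delta$. Suppose that these hold and that $z=u+s\xi$ also lies in $G_\delta$. Since $D$ is a seminorm,

$$|s-1|\,D(\xi)=|D(s\xi)-D(\xi)|\le D(u)+|D(z)-D(\xi)|\le3\delta. \tag{7}$$

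As $D(\xi)\ge b-\delta$, this gives $|s-1|\le\tau<r$. Next, by Jensen's inequality and $u+\xi=z-(s-1)\xi$,

$$
\begin{aligned}
g(L(u))&\le\frac1n\sum_{i=1}^ng(|u_i|)=\mathrm EL(u+\xi)\\
&\le L(z)+|s-1|L(\xi)+\delta\le(1+\tau)(a+\delta)+\delta<g(r).
\end{aligned}\tag{8}
$$

Thus $L(u)<r$ as well, contrary to (6). □

#### 4.1.3 Completion of the proof

Put $V(h)=\int_0^1|h'|\,\mathrm dx$. Then

$$D(u)\le\frac{3V(h)}n,\qquad\int_0^1|h|\,\mathrm dx\le\frac2{K_1}\left\{L(u)+\frac{V(h)}n\right\}. \tag{9}$$

The first inequality holds because the design is ordered. For the second, cut $[0,1]$ at the midpoints between consecutive design points. By D.1, the resulting intervals $I_i\ni x_i$ have length at most $2/(K_1n)$. On $I_i$ we have $|h|\le|u_i|+\int_{I_i}|h'|$. Integrate over $I_i$ and sum over $i$.

Take $\delta$ and $\gamma$ from Lemma 3 with $r=\min\{\epsilon,K_1\epsilon/(4\sigma_0)\}$. By (9), every $\theta\notin A_\epsilon$ with

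$$V(h)/n\le\min(\delta/3,\,r) \tag{10}$$

satisfies (6). For $\eta\in E_n$ we have $V(h)\le(n^{3/4}+\|\eta_0'\|_\infty)/\sigma_0$, so (10) holds throughout $E_n$ once $n$ is large. For such $n$, Lemmas 1 and 3 give

$$\mathrm E_0\Pi_n(A_\epsilon^C)\le4e^{-\gamma n}+C_\kappa e^{\kappa n}\bigl\{6e^{-\gamma n}+\Pi(\eta\notin E_n)\bigr\}. \tag{11}$$

By P.2, the right side is exponentially small for a sufficiently small $\kappa$. This proves Theorem 1. □

### 4.2 Proof of Theorem 2

Put $d(\theta)=\max\{\int\min(1,|h|)\,\mathrm dQ,\ |s-1|\}$. We first show that $\mathrm E_0\Pi_n(d\ge2r)$ is exponentially small for every $r>0$.

Condition on the covariates and sort the observations by covariate. The posterior is then that of a fixed design. The constants in Lemmas 1 and 3 do not depend on the design, and the first inequality in (9) does not use D.1. In particular, $D(u)\le\delta$ throughout $E_n$ for all $n$ beyond a nonrandom index.

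Fix $\theta$ with $d(\theta)\ge2r$. An average of $n$ independent $[0,1]$-valued variables falls below its mean by more than $r$ with probability at most $e^{-2nr^2}$ (Hoeffding 1963). Applying this to $\min(1,|h(X_i)|)$ shows that $\max\{L(u),|s-1|\}\ge r$ except with probability at most $e^{-2nr^2}$. Averaging (4) over the covariates and using Tonelli's theorem, we obtain for large $n$

$$\mathrm E_0\Pi_n(d\ge2r)\le4e^{-\gamma n}+C_\kappa e^{\kappa n}\bigl\{6e^{-\gamma n}+e^{-2nr^2}+\Pi(\eta\notin E_n)\bigr\}.$$

This is exponentially small for small $\kappa$.

It remains to bound the distances in the theorem in terms of $d$. Given $X_1=x$, the squared Hellinger distance between the two conditional densities is at most $2$. It is also at most their Kullback-Leibler divergence, since $-\log y\ge2(1-\sqrt y)$. By (5) with $n=1$, that divergence is at most $\log s+(c/s)\{a|s-1|+|h(x)|\}$. Hence, when $d(\theta)\le1/2$,

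$$d_H^2(f_\theta,f_{\theta_0})\le(1+2ca)|s-1|+\int\min(2,2c|h|)\,\mathrm dQ\le(3+2ca+2c)\,d(\theta).$$

This proves part 1. Under P.3, $|\eta-\eta_0|\le\max(\sigma_0,2M)\min(1,|h|)$ for $\Pi$-almost every $\theta$, which proves part 2. □

## 5 Supplementary results

Each of the following changes affects only one step of the argument.

### 5.1 Asymmetric errors

Choi (2009, Sect. 6) asks whether the results extend to the conditional median when the errors are not symmetric. For a known error density they do: *Theorems 1 and 2 hold when symmetry is replaced by the assumption that $\phi$ has median zero.*

Symmetry was used only for the function $g$ in Lemma 3. Without it, $q(t)=\mathrm E|t+\xi_1|$ still satisfies $q(0)=a$ and $q'(0)=0$, and (2) gives $q''(t)=2\phi(-t)\ge2\phi(0)e^{-c|t|}$. By Taylor's formula, $q(t)\ge g(|t|)$, where we now define

$$g(t)=a+2\phi(0)\int_0^t(t-y)e^{-cy}\,\mathrm dy,\qquad t\ge0.$$

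This $g$ is convex and strictly increasing, with $g(0)=a$. The equality in (8) becomes "$\le$", and the rest is unchanged.

### 5.2 A weaker condition on the prior

*In both theorems, P.2 can be replaced by the condition that $\int e^{tV(\eta)}\,\mathrm d\Pi<\infty$ for some $t>0$.* Indeed, the only property of $E_n$ that we used is (10). Replace $E_n$ by the set on which (10) holds. Since $V(h)\le\{V(\eta)+V(\eta_0)\}/\sigma_0$, Markov's inequality shows that its complement has exponentially small prior probability.

### 5.3 Gaussian errors

The standard normal density does not satisfy (2), but *both theorems hold for it as well.* Lemmas 2 and 3 do not use (2). Intersect $G_\delta$ with $\{z:n^{-1}\sum z_i^2\le2\}$. This does not increase the type II error, and by the Chernoff bound for $\chi^2_n$ it adds at most $(2/e)^{n/2}$ to the type I error. On the smaller set,

$$\frac1n\log\frac{p_0(z)}{p_\theta(z)}=\log s+\frac1{2n}\sum_{i=1}^n\left\{\frac{(z_i-u_i)^2}{s^2}-z_i^2\right\}$$

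tends to zero as $\rho\to0$, uniformly in $n$, $z$ and $\theta\in B_\rho$. This is all that the proof of Lemma 1 needs. In Sect. 4.2 the divergence becomes $\log s+\{1+h(x)^2\}/(2s^2)-1/2$. For $|s-1|\le1/2$ it is at most a constant times $|s-1|+h(x)^2$, so $d_H^2$ is again at most a constant times $d(\theta)$.

## 6 Conclusions

Apart from the standard Lemmas 1 and 2 and the comparison (9), the proof of Choi's theorem consists of the inequalities (7) and (8). The first fixes the scale without knowledge of the regression function, and the second then fixes the regression function in $L^1$. They replace the covering of the sieve and the three families of local tests.

The argument uses the ordering of a one-dimensional design, and it is aimed at fixed neighborhoods. We make no claim about sharp contraction rates, multidimensional covariates or an unknown error density.

## References

Chatterjee, D., Bhattacharya, S. (2018). Posterior convergence of Gaussian and general stochastic process regression under possible misspecifications. arXiv:1810.10495.

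Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, *23*, 493–507.

Choi, T. (2009). Asymptotic properties of posterior distributions in nonparametric regression with non-Gaussian errors. *Annals of the Institute of Statistical Mathematics*, *61*, 835–859.

Choi, T., Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections*, *3*, 170–186.

Choi, T., Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *Journal of Multivariate Analysis*, *98*, 1969–1987.

Dette, H. (1999). A consistent test for the functional form of a regression based on a difference of variance estimators. *The Annals of Statistics*, *27*, 1012–1040.

Ghement, I. R., Ruiz, M., Zamar, R. (2008). Robust estimation of error scale in nonparametric regression models. *Journal of Statistical Planning and Inference*, *138*, 3200–3216.

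Ghosal, S., van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, *35*, 192–223.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Jeong, S. (2025). $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *The Annals of Statistics*, *12*, 1215–1230.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, *4*, 10–26.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics*, *3*, 1039–1074.

von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. *The Annals of Mathematical Statistics*, *12*, 367–395.

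Walker, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics*, *32*, 2028–2043.
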